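# Limits of the polar approach to the separation of multi-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polar of the model $P_I=\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+Rs\}$ for a fixed number $m\ge2$ of rows. For $m=2$, Louveaux and Poirrier obtained it from a linear rather than quadratic number of integer hulls, and gave a separation algorithm whose complexity they left open. We show that their first result extends to every $m$ with a saving of exactly one factor $n$. For data with numerators and denominators at most $\Delta$, the polar is determined by $O((n\log\Delta)^{m-1})$ integer points, which come from the integer hulls of $O(n^{m-1})$ auxiliary simplicial cones. If $\Delta$ is at least a suitable power of $n$, random instances need $\Omega((n\log\Delta)^{m-1})$ points on average, even to guarantee validity up to a constant factor. If only the simplicial cones spanned by columns of $R$ are used, then for $m\ge3$ and unrestricted $\Delta$ all $\binom nm$ hulls can be necessary. Finally, the two-row algorithm with its original oracle takes exponentially many iterations in the encoding length, already for $n=3$.

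**Keywords** Integer Programming, Multi-row Cuts, Integer Hulls, Lower Bounds

## 1 Introduction

A standard way to derive cuts from $m$ rows of a simplex tableau is to keep only the integrality of the basic variables and the nonnegativity of the nonbasic ones. This gives the model

$$P_I=\Big\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+\sum_{j=1}^n r^js_j\Big\},\qquad f\notin\mathbb Z^m,$$

studied for two rows by Andersen, Louveaux, Weismantel and Wolsey [1]. Its nontrivial facets have the form $\alpha^Ts\ge1$ and come from lattice-free convex sets [1, 5]. The valid vectors $\alpha$ form a polyhedron, the polar, and separation is linear optimization over it.

To write down the polar, one needs to know which integer points constrain it. The direct method computes the integer hull of every cone with apex $f$ spanned by $m$ of the rays $r^j$. Basu, Hildebrand and Köppe [4] used this description, which involves up to $\binom nm$ hulls, to obtain polynomial algorithms for fixed $m$. For two rows, Louveaux and Poirrier [10] proved that the cones spanned by consecutive rays are enough. They also proposed to generate the integer points on demand, with an oracle whose last step inspects three candidates. That algorithm is fast in their experiments, but no polynomial bound on its running time is given. Row generation was later applied to larger models by Louveaux, Poirrier and Salvagnin [11].

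Consecutive rays triangulate the plane, and in $\mathbb R^3$ a triangulation still has $O(n)$ cones. One might therefore expect a linear number of hulls to suffice for three rows. We show that this is false, and determine the correct order for every fixed $m$. We have three results, in which $\Delta$ bounds the numerators and denominators of the data.

1. The polar is determined by $O((n\log\Delta)^{m-1})$ integer points, obtained from $O(n^{m-1})$ integer hulls (Theorem 1). When $\Delta$ is at least a suitable power of $n$, this number of points is necessary on average, even for approximate validity (Theorem 2). The number of hulls is then also optimal, among hulls of comparable description size (Corollary 1).
2. The cones in Theorem 1 are not spanned by the rays, and this cannot be avoided. For $m\ge3$ there are rational instances, with large $\Delta$, in which none of the $\binom nm$ hulls of the direct method can be omitted (Theorem 3).
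3. For every $M\ge2$, there is a two-row instance with three rays and encoding length $O(\log M)$ on which the algorithm of [10] solves exactly $M$ linear programs (Theorem 4).

For a single integer hull, the factor $(\log\Delta)^{m-1}$ is due to Cook, Hartmann, Kannan and McDiarmid [7], and Bárány, Howe and Lovász [2] showed that it is sharp. Combined with the direct method, [7] gives $O(n^m(\log\Delta)^{m-1})$ points, which is the best earlier bound we know for $m\ge3$. Our bounds count integer points and hulls. They make no claim about the size of arbitrary extended formulations.

Section 2 introduces the notation and proves the matching bounds. Section 3 treats the cones spanned by the rays, and Section 4 analyzes the two-row algorithm.

## 2 The complexity of setting up the polar of $\operatorname{conv}(P_I)$

Throughout, $m\ge2$ is fixed and hidden constants may depend on it. The matrix $R=[r^1|\cdots|r^n]$ has rank $m$, and $|\cdot|$ is the Euclidean norm. The data are rational unless stated otherwise. We may scale the rays and translate $f$ by an integer vector. We therefore say that an instance has *height at most* $\Delta\ge2$ if $R$ has integer entries in $[-\Delta,\Delta]$ and $f\in[0,1]^m$ has a common denominator at most $\Delta$.

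**Notation 1.** A *basis* is a set $B$ of $m$ indices of linearly independent rays, and $R_B$ is the corresponding submatrix. We write $C_B:=f+\operatorname{cone}(R_B)$. We let $\mathcal X_B$ be the set of extreme points of $\operatorname{conv}(C_B\cap\mathbb Z^m)$, and $\mathcal X:=\bigcup_B\mathcal X_B$.

**Definition 1.** *For $S\subseteq\mathbb Z^m$, let*
$$Q(S):=\{\alpha\in\mathbb R^n_+ : \alpha^Ts\ge1\text{ for all }(x,s)\in P_I\text{ with }x\in S\}.$$
*The polar is $Q:=Q(\mathbb Z^m)$. We say that $S$ determines the polar if $Q(S)=Q$.*

By linear programming duality, $\alpha\ge0$ belongs to $Q(S)$ if and only if each $x\in S$ has a vector $y^x$ with $R^Ty^x\le\alpha$ and $(x-f)^Ty^x\ge1$. A finite set that determines the polar thus gives an explicit linear program for separation. We first identify the smallest such set.

**Lemma 1.** *Let $B$ be a basis and $a>0$. Suppose that the simplex $\Sigma=\{f+R_Bs : s\ge0,\ a^Ts\le1\}$ contains exactly one integer point $z$. Then $z\in\mathcal X_B$, and some $\alpha\in Q(\mathbb Z^m\setminus\{z\})$ agrees with $a$ on $B$. This also holds for real data.*

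*Proof.* The point $z$ is the unique minimizer of $a^TR_B^{-1}(x-f)$ over $C_B\cap\mathbb Z^m$, so $z\in\mathcal X_B$. Extend $a$ by $\alpha_j=t$ for $j\notin B$. If $(x,s)\in P_I$ and $\alpha^Ts<1$, then $x$ is within distance $\max_j|r^j|/t$ of $\Sigma$. Since $\Sigma$ is compact, this forces $x=z$ when $t$ is large. □

The sufficiency in the next lemma is the direct method of [1, 4].

**Lemma 2.** *A set $S$ determines the polar if and only if $S\supseteq\mathcal X$.*

*Proof.* For rational data, $\operatorname{conv}(C_B\cap\mathbb Z^m)$ is a pointed polyhedron with recession cone $\operatorname{cone}(R_B)$.

Let $\alpha\in Q(\mathcal X)$ and $(x,s)\in P_I$. The problem $\min\{\alpha^Ts' : Rs'=x-f,\ s'\ge0\}$ has an optimal basis $B$. Then $x\in C_B$ and $\alpha^Ts\ge\alpha_B^TR_B^{-1}(x-f)$. The right-hand side is nonnegative on $C_B$, so its minimum over $C_B\cap\mathbb Z^m$ is attained in $\mathcal X_B$, where it is at least $1$. Hence $\alpha\in Q$.

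Conversely, let $z\in\mathcal X_B$. Some function $a^TR_B^{-1}(x-f)$ is minimized over the integer hull only at $z$, and necessarily $a>0$. Its sublevel sets in $C_B$ are compact and $z\ne f$. We can therefore scale $a$ so that the value is below $1$ at $z$ and above $1$ at all other integer points of $C_B$. Lemma 1 then gives a vector in $Q(\mathbb Z^m\setminus\{z\})\setminus Q$. □

Our lower bound only counts points whose omission causes a large error.

**Definition 2.** *Let $\rho\ge1$. An integer point $z$ is $\rho$-critical if there are $\alpha\in Q(\mathbb Z^m\setminus\{z\})$ and $(z,s)\in P_I$ with $\alpha^Ts<1/\rho$.*

If $S$ omits a $\rho$-critical point, then $Q(S)$ contains a vector $\alpha$ for which even $\rho\alpha$ is invalid. By Lemma 2, all such points belong to $\mathcal X$.

We use the following result of [7]. The integer hull of a polyhedron in $\mathbb R^m$ described by $k$ inequalities, each of encoding length at most $\varphi$, has

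$$O(k^m\varphi^{m-1})\tag{1}$$

vertices. For fixed $m$, they can be listed in polynomial time [8].

**Theorem 1.** *Let $q:=2^mm^2$. For an instance of height at most $\Delta$, one can write down at most $(2q)^mn^{m-1}$ pairs $(C,p)$ with the following properties. Each $C$ is a translated simplicial cone of encoding length $O(\log\Delta)$, and $p\in\{0,\dots,q-1\}^m$. Every point of $\mathcal X$ equals $p+qy$ for some pair $(C,p)$ and some vertex $y$ of $\operatorname{conv}(C\cap\mathbb Z^m)$. In particular,*
$$|\mathcal X|=O\big((n\log\Delta)^{m-1}\big).$$

For the lower bound we use a random instance. Draw $\tilde r^1,\dots,\tilde r^n$ uniformly from the unit sphere and $\tilde f$ uniformly from $[0,1]^m$, all independently. Given an integer $\Delta$, let $r^j$ and $\Delta f$ be the integer vectors nearest to $\Delta\tilde r^j$ and $\Delta\tilde f$. If $f$ is integral or $R$ has rank less than $m$, we count no critical points.

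**Theorem 2.** *For all $m\ge2$ and $\rho\ge1$ there are constants $c_1,c_2>0$ with the following property. If $n\ge m$ and $\Delta\ge n^{c_2}$, then the expected number of $\rho$-critical points of the random instance is at least $c_1(n\log\Delta)^{m-1}$.*

Some condition of this kind on $\Delta$ is needed. Since the rays are integral, a point of $\mathcal X_B$ has all its coordinates in the basis $B$ below $1$, and so $|\mathcal X|=O(\Delta^m)$.

We describe the geometry before giving the proofs. A vertex $z\in\mathcal X_B$ is the center of a parallelepiped inside $C_B$ that contains no other integer point. This reflection argument is the basis of [9] and [7]. The parallelepiped depends on $m$ rays. Up to a constant factor, however, it is an orthogonal box whose axes depend on only $m-1$ rays, because the last axis is forced by orthogonality. Passing to residue classes absorbs the constant factor. For the lower bound we take boxes whose side lengths decrease so quickly that a point of the box reveals the first $m-1$ rays.

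Given independent rays $r^{j_1},\dots,r^{j_{m-1}}$, orthogonalize them in this order and complete the result to an orthogonal basis $g^1,\dots,g^m$. We call the $2^m$ cones $f+\operatorname{cone}(\pm g^1,\dots,\pm g^m)$ the *orthants* of $(j_1,\dots,j_{m-1})$. They do not depend on the completion or on the lengths of the rays.

**Lemma 3.** *Every $z\in\mathcal X$ is a vertex of $\operatorname{conv}(O\cap(z+q\mathbb Z^m))$ for an orthant $O$ of some sequence $(j_1,\dots,j_{m-1})$.*

*Proof.* Let $z=f+\sum_{j\in B}s_jr^j\in\mathcal X_B$. No nonzero integer vector $u$ has the form $\sum_{j\in B}t_js_jr^j$ with all $|t_j|\le1$, since $z+u$ and $z-u$ would both lie in $C_B$. By compactness, this stays true when each $s_j$ is replaced by $s_j+\varepsilon$ for a small $\varepsilon>0$. Let $W$ be the matrix with columns $(s_j+\varepsilon)r^j$, $j\in B$. Then

$$\|W^{-1}(z-f)\|_\infty\le1,\qquad \|W^{-1}u\|_\infty>1\quad\text{for all }u\in\mathbb Z^m\setminus\{0\}.\tag{2}$$

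We order the columns $w^1,\dots,w^m$ by the pivoting rule of Businger and Golub [6]. Among the remaining columns, $w^i$ is one whose component orthogonal to $w^1,\dots,w^{i-1}$ is longest. Call this component $g^i$, and let $G=[g^1|\cdots|g^m]$.

Then $W=GU$, where $U$ is upper triangular with unit diagonal. The pivoting rule gives $|U_{il}|\le1$, and back substitution gives $\|U^{-1}v\|_\infty\le2^{m-1}\|v\|_\infty$ for all $v$. In terms of the norm $\nu(v):=\|G^{-1}v\|_1$, it follows from (2) that

$$\nu(z-f)\le m^2,\qquad \nu(u)>2^{1-m}\quad\text{for all }u\in\mathbb Z^m\setminus\{0\}.$$

For every nonzero integer vector $u$ we obtain

$$\nu(z+qu-f)\ge q\,\nu(u)-\nu(z-f)>2m^2-m^2\ge\nu(z-f).$$

So $z$ is the unique minimizer of $\nu(x-f)$ in its residue class modulo $q$. Choose a cone $O=f+\operatorname{cone}(\pm g^1,\dots,\pm g^m)$ that contains $z$. The function $\nu(x-f)$ is affine on $O$, hence $z$ is a vertex as claimed. Finally, $O$ is an orthant of the sequence of rays underlying $w^1,\dots,w^{m-1}$. □

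*Proof of Theorem 1.* Take all pairs $\big(\frac1q(O-p),\,p\big)$, where $O$ is an orthant of a sequence of $m-1$ independent rays and $p\in\{0,\dots,q-1\}^m$. There are at most $(2q)^mn^{m-1}$ of them. Each is computed by a bounded number of rational operations on the data, so it has encoding length $O(\log\Delta)$. Lemma 3 and (1) give the result. □

We turn to the lower bound. We average over rotations and translations, as Bárány and Matoušek [3] do for integer hulls of convex bodies. The next lemma is an elementary mean value estimate of Minkowski–Hlawka type.

**Lemma 4.** *Let $Z\subset\mathbb R^m$ be a compact convex set containing $0$, and let $\Theta$ be a uniformly random orthogonal matrix. The probability that $\Theta Z$ contains a nonzero integer vector is at most $3^m\operatorname{vol}(Z)/\omega_m$, where $\omega_m$ is the volume of the unit ball.*

*Proof.* Let $\xi$ be uniform on the unit sphere, and let $\ell(\xi):=\max\{t\ge0:t\xi\in Z\}$. A vector $u\ne0$ lies in $\Theta Z$ with probability $\Pr(\ell(\xi)\ge|u|)$. For every $t\ge0$, at most $(3t)^m$ nonzero integer vectors have length at most $t$. The sum of these probabilities is therefore at most $3^m\,\mathbb E\,\ell(\xi)^m=3^m\operatorname{vol}(Z)/\omega_m$. □

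We call the unit vectors $\tilde r^j$ *$\gamma$-separated* if each is at distance at least $\gamma$ from the span of any $m-1$ others. A *label* is a pair $(J,d)$ of the following form. The sequence $J=(j_1,\dots,j_m)$ consists of distinct indices and has $j_m=n$. The vector $d=(d_1,\dots,d_m)$ consists of integer powers of $4$. The matrix of the label is

$$\tilde W:=[d_1\tilde r^{j_1}|\cdots|d_m\tilde r^{j_m}],$$

and its *box* is $\tilde f+\tilde W[1,2]^m$.

**Lemma 5.** *Suppose that the $\tilde r^j$ are $\gamma$-separated. Among the labels with $d_i/d_{i+1}>4m/\gamma$ for all $i<m$, distinct labels have disjoint boxes.*

*Proof.* Suppose that $\sum_is_i\tilde r^{j_i}=\sum_is'_i\tilde r^{j'_i}$ with $s_i\in[d_i,2d_i]$ and $s'_i\in[d'_i,2d'_i]$. If $J=J'$, then $s=s'$ and hence $d=d'$.

Otherwise, let $i\le m-1$ be the first position where $J$ and $J'$ differ. By symmetry we may assume $d_i\ge d'_i$. Project along the span of $\tilde r^{j_1},\dots,\tilde r^{j_{i-1}},\tilde r^{j'_i}$. These are at most $m-1$ rays, and $\tilde r^{j_i}$ is not among them. Thus

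$$\gamma d_i\le\sum_{l>i}(s_l+s'_l)\le2m(d_{i+1}+d'_{i+1})<\gamma d_i,$$

a contradiction. □

*Proof of Theorem 2.* We first fix the parameters. Let $\delta>0$ be the expectation of $|\det[\tilde r^1|\cdots|\tilde r^m]|$. A uniform unit vector is within distance $\gamma$ of a given hyperplane with probability $O(\gamma)$. Take $\gamma=c_0n^{-m}$ with $c_0=c_0(m)$ small enough. By the union bound, the event $\mathcal E$ that the $\tilde r^j$ are $\gamma$-separated then has probability at least $1-\delta/2$.

Let $\kappa:=4m\rho+2$. Fix a power $v\le1$ of $4$ such that $3^m(2\kappa)^mv/\omega_m\le1/2$, and let $h:=\lfloor\log_4\Delta/(6m^2)\rfloor$. We use all labels with

$$(2(m-i)-1)h<\log_4d_i\le2(m-i)h\quad(i<m),\qquad d_1\cdots d_m=v.$$

There are at least $(n/m)^{m-1}h^{m-1}$ of them. They satisfy

$$d_1\ge1,\qquad d_i/d_{i+1}\ge4^h,\qquad d_1/d_m\le4^{3m^2h}/v\le\Delta^{1/2}/v.\tag{3}$$

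If $c_2$ is large, then $h=\Omega(\log\Delta)$ and $4^h>4m/\gamma$, so Lemma 5 applies whenever $\mathcal E$ holds.

**Step 1: many boxes contain an isolated integer point.** Call a label *successful* if $\mathcal E$ holds and

(a) $\tilde W[-\kappa,\kappa]^m$ contains no nonzero integer vector, and

(b) its box contains an integer point.

Apply one independent random orthogonal matrix to all the $\tilde r^j$. This does not change their joint distribution, the event $\mathcal E$, or the value $|\det\tilde W|\le v$. By Lemma 4, for any fixed rays, (a) holds with probability at least $1/2$ over this matrix.

When (a) holds, every translate of the box contains at most one integer point. The expected number of such points over $\tilde f$ is the volume $|\det\tilde W|$, so this is also the conditional probability of (b). A label is therefore successful with probability at least

$$\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E}\,|\det\tilde W|\big]\ge\tfrac v2\big(\delta-\tfrac\delta2\big)=\tfrac{v\delta}4.$$

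By Lemma 5, distinct successful labels give distinct integer points. The expected number of these points is $\Omega((n\log\Delta)^{m-1})$.

**Step 2: these points are critical after rounding.** Let $z$ be the point of a successful label, and let $W:=\frac1\Delta[d_1r^{j_1}|\cdots|d_mr^{j_m}]$. Write

$$\tilde W^{-1}(f+Wt-\tilde f)=(I+E)t+b.$$

The rows of $\tilde W^{-1}$ have length at most $1/(\gamma d_m)$. The vector $f-\tilde f$ and the columns of $W-\tilde W$ have length at most $\sqrt m\,d_1/\Delta$. By (3), all entries of $E$ and $b$ are at most $\sqrt m/(\gamma v\Delta^{1/2})$ in absolute value. A large $c_2$ makes this smaller than any prescribed constant depending on $m$ and $\rho$.

It follows that $W$ is invertible, that $z=f+Wt$ for some $t\in[\frac12,3]^m$, and that

$$\Sigma:=\Big\{f+Wt : t\ge0,\ \sum_it_i\le4m\rho\Big\}\subseteq\tilde f+\tilde W[-1,4m\rho+1]^m.$$

By (a), $z$ is the only integer point of $\Sigma$. In particular $f\notin\mathbb Z^m$. Lemma 1 gives $\alpha\in Q(\mathbb Z^m\setminus\{z\})$ whose value at this representation of $z$ is at most $3m/(4m\rho)<1/\rho$. Hence $z$ is $\rho$-critical. □

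**Corollary 1.** *Fix $m\ge2$ and a constant $A$. Let one hull computation supply one integer point for each vertex of the integer hull of a polyhedron in $\mathbb R^m$, described by at most $A$ inequalities of encoding length at most $A\log\Delta$. For $n\ge m$ and $\Delta\ge n^{c_2}$, some instance of height at most $\Delta$ requires $\Omega(n^{m-1})$ hull computations to obtain a set that determines the polar. If $A$ is large enough in terms of $m$, then $O(n^{m-1})$ always suffice.*

*Proof.* By (1), each computation supplies $O((\log\Delta)^{m-1})$ points. Apply Theorem 2 with $\rho=1$, and Theorem 1. □

## 3 Cones spanned by the rays

The method of [10] uses no auxiliary cones. It discards most of the cones $C_B$ and keeps the others. We now determine which cones can be discarded when $m\ge3$. The rays are in *general position* if any $m$ of them are linearly independent.

**Definition 3.** *A basis $B$ is empty if $\operatorname{cone}(R_B)$ contains no ray $r^k$ with $k\notin B$.*

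In general position, emptiness is unchanged by small perturbations. For $m=2$, empty bases consist of consecutive rays.

**Theorem 3.** *Let $m\ge3$, let $f_0\in\mathbb R^m$, and let the columns of $R_0$ be in general position. Arbitrarily close to $(f_0,R_0)$ there is a rational instance with the following property. For every family $\mathcal B$ of bases, $\bigcup_{B\in\mathcal B}\mathcal X_B$ determines the polar if and only if $\mathcal B$ contains every empty basis.*

*In particular, for every $n\ge m$ there is a rational instance in which all $\binom nm$ bases are needed.*

The idea is to place a vertex $z$ far from $f$ and very close to one facet of $C_B$. A cone that does not share this facet either misses $z$ or contains it deep in its interior. A cone that shares the facet and contains $z$ must extend beyond another facet of $C_B$, because $B$ is empty. We place an integer point just outside each of those other facets.

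**Lemma 6.** *Under the assumptions of Theorem 3, let $B$ be an empty basis. Every neighborhood of $(f_0,R_0)$ contains a nonempty open set of real instances in which some point belongs to $\mathcal X_B$ and to no other $\mathcal X_{B'}$.*

*Proof.* Let $B=\{1,\dots,m\}$ and $d:=m-1\ge2$. Shrink the neighborhood so that it is bounded, all maximal minors keep their signs, and the following holds in it for a constant $\Lambda\ge1$. In every basis, the nonzero coordinates of all rays have absolute value in $[1/\Lambda,\Lambda]$, and the coordinates of the unit vector $e_1$ have absolute value at most $\Lambda$.

**Step 1: a rational hyperplane.** Choose a nonzero rational point $\bar f$ near $f_0$. Write $\bar f=-\eta g$, where $g$ is a primitive integer vector and $\eta>0$. By keeping $\bar f$ off finitely many lines, we ensure $\eta<1/2$.

Since $g$ is primitive, $g=g^1+\dots+g^d$ for vectors $g^l$ that are part of a lattice basis of $\mathbb Z^m$. Set

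$$\theta:=\frac\eta{d-1},\qquad \varepsilon:=\frac\theta{1+d\theta}<\frac1{2d},\qquad w^l:=g^l+\theta g.$$

The vectors $w^l$ are rational and have the same span as the $g^l$. For $y\in\mathbb Z^d$, let $\tau(y):=\sum_ly_l-d+1$. Substitution gives $\bar f+\sum_l(y_l-\varepsilon\tau(y))w^l=\sum_ly_lg^l$. Hence

$$\mathbb Z^m\cap\big(\bar f+\operatorname{span}(w^1,\dots,w^d)\big)=\Big\{\bar f+\sum_{l=1}^d\big(y_l-\varepsilon\tau(y)\big)w^l : y\in\mathbb Z^d\Big\}.\tag{4}$$

**Step 2: aligning it with the rays.** Let $b$ be a denominator of $\bar f$. If $U$ is unimodular and $U\equiv I\pmod b$, then the map $x\mapsto\bar f+U(x-\bar f)$ preserves $\mathbb Z^m$. Thus (4) remains true when every $w^l$ is replaced by $Uw^l$.

We do this for $l=1,\dots,d$ in turn. Choose an integer vector $u\notin\operatorname{span}(w^1,\dots,w^d)$ whose direction is close to that of $r_0^l$. Choose an integer linear form $\phi$ that vanishes on $u$ and on all $w^i$ with $i\ne l$, and is positive on $w^l$. For a positive integer $N$, the map

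$$Ux:=x+Nb\,\phi(x)\,u$$

is of the required kind and fixes $w^i$ for $i\ne l$. As $N$ grows, $Uw^l$ becomes arbitrarily long and its direction tends to that of $u$. We can therefore arrange that (4) holds with

$$w^l=\lambda_l\bar r^l,\qquad \bar r^l\text{ close to }r_0^l,\qquad \lambda_l>\Lambda^2\Big(2+\sum_{i<l}\lambda_i\Big).\tag{5}$$

Consider the instance with apex $\bar f$ and rays $\bar r^1,\dots,\bar r^d,r_0^m,\dots,r_0^n$. Let

$$z:=\bar f+(1-\varepsilon)\sum_lw^l.$$

This is the integer point given by $y=\mathbf 1$ in (4).

Let $B'$ be a basis that omits one of $1,\dots,d$, and let $\psi$ be one of its coordinate forms. By general position, $\psi(\bar r^l)\ne0$ for some $l\le d$. For the largest such $l$, (5) gives

$$|\psi(z-\bar f)|\ge\frac12\Big(\frac{\lambda_l}\Lambda-\Lambda\sum_{i<l}\lambda_i\Big)>\Lambda\ge|\psi(e_1)|.$$

So either $z\notin C_{B'}$, or both $z\pm e_1$ lie in the interior of $C_{B'}$. In either case $z\notin\mathcal X_{B'}$, and this persists under small perturbations.

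**Step 3: making $z$ a vertex.** Define affine functions $\bar s_1,\dots,\bar s_m$ of $x$ by

$$x=\bar f+\sum_{l\le d}\bar s_lw^l+\bar s_mr_0^m.$$

The affine function $\tau:=(\sum_{l\le d}\bar s_l-d+1)/(1-d\varepsilon)$ equals $\tau(y)$ on the points (4). For small $h\ge0$, put

$$s_l:=\bar s_l-h^2\quad(l\le d),\qquad s_m:=\bar s_m+h\big(\tau+\tfrac12\big).$$

These are the coordinates with respect to a new apex $f(h)$ and new vectors $w^1(h),\dots,w^d(h),r^m(h)$, all continuous in $h$. We use this apex, the rays $w^l(h)/\lambda_l$ and $r^m(h)$, and leave the other rays unchanged. Then $C_B=\{x:s\ge0\}$.

The hyperplane $\bar s_m=0$ is rational, so $\bar s_m$ has a smallest positive value on $\mathbb Z^m$. Choose $A>0$ so that $d/A$ is smaller than that value, and let

$$\Sigma_h:=\Big\{x : s\ge0,\ \sum_{l\le d}s_l+As_m\le d\Big\}.$$

For small $h>0$, every integer point of $\Sigma_h$ belongs to the compact set $\Sigma_0$, and so has the form (4). Such a point satisfies three conditions.

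- Membership in $\Sigma_0$ gives $\tau(y)(1-d\varepsilon)\le1$, hence $\tau(y)\le1$.
- The inequality $s_m\ge0$ gives $\tau(y)\ge0$.
- The inequality $s_l\ge0$ then gives $y_l\ge\varepsilon\tau(y)+h^2>0$ for each $l\le d$.

Together they force $y=\mathbf 1$. Conversely, $z$ has $s_l=1-\varepsilon-h^2$ and $s_m=3h/2$, so it lies in the interior of $\Sigma_h$. By Lemma 1, $z\in\mathcal X_B$, and this too persists under small perturbations.

**Step 4: the cones that share the facet.** It remains to treat $B'=\{1,\dots,d,k\}$ with $k>m$. Write

$$r^k=\sum_{l\le d}\mu_lw^l(h)+\mu_mr^m(h).$$

Every $\mu_l$ has a nonzero limit as $h\to0$. Up to positive factors, the coordinates of a point in the basis $B'$ are

$$s_m/\mu_m\qquad\text{and}\qquad s_i-\mu_is_m/\mu_m\quad(i\le d).\tag{6}$$

If $\mu_m<0$, then $z\notin C_{B'}$. If $\mu_m>0$, then $\mu_l<0$ for some $l\le d$, because $B$ is empty. Let $z^-$ and $z^+$ be the points given by $y=\mathbf 1-e_l$ and $y=\mathbf 1+e_l$ in (4). Their midpoint is $z$.

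At $z^-$ we have $s_m=h/2$, $s_l=-h^2$, and $s_i=1-h^2$ for the other $i\le d$. At $z^+$ we have $s_m=5h/2$ and $s_i\ge1-2\varepsilon-h^2$ for all $i\le d$. For small $h>0$, all coordinates (6) of both points are positive. In particular, coordinate $l$ of $z^-$ is $-h^2+|\mu_l|h/(2\mu_m)>0$. Hence $z\notin\mathcal X_{B'}$.

Fix a small $h>0$. The finitely many conditions established in Steps 2–4 are open, which proves the lemma. □

*Proof of Theorem 3.* In general position, the empty bases always suffice. Indeed, a cone that contains a further ray is subdivided by it into $m$ simplicial cones, each containing fewer rays. A vertex of the integer hull of a cone is also a vertex for every subcone that contains it. By induction, $\mathcal X$ is the union of the $\mathcal X_B$ over the empty bases, and Lemma 2 applies.

For the converse, apply Lemma 6 to the empty bases one after another, each time inside the open set obtained before. The last open set contains a rational instance with $f\notin\mathbb Z^m$. In it, each empty basis contributes a point that no other basis contributes. By Lemma 2, none can be omitted.

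Finally, take $r_0^j=(1,j,\dots,j^{m-1})$. These rays are in general position. Since $m\ge3$, for each $k$ there is a linear form with value $(j-k)^2$ at $r_0^j$. So $r_0^k$ is not in the cone of the other rays, and every basis is empty. □

The proof gives no polynomial bound on the encoding length. Long data cannot be avoided entirely: if every basis contributes a point of its own, Theorem 1 implies $\log\Delta=\Omega(n^{1/(m-1)})$.

## 4 Running time of the separation algorithm

Let $m=2$. We recall the algorithm of [10, Sections 3 and 4] for separating a point $(\hat x,\hat s)$.

It maintains a set $S$ of integer points, initially the four roundings of $f$. Each iteration minimizes $\hat s^T\alpha$ over $\alpha\ge0$, subject to two kinds of constraints. Each $x\in S$, written as $f+s_ir^i+s_{i+1}r^{i+1}$ in a cone of consecutive rays, gives $s_i\alpha_i+s_{i+1}\alpha_{i+1}\ge1$. Each ray lying in the cone of its two neighbors gives a convexity constraint.

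Given an optimum $\alpha>0$, the oracle looks for an integer point in the interior of $L_\alpha:=\operatorname{conv}\{f+r^j/\alpha_j : 1\le j\le n\}$. Let $T$ be the vertex set of $\operatorname{conv}(S\cap L_\alpha)$. The oracle first searches the interior and the edges of $\operatorname{conv}(T)$. If $T=\{a,b,c\}$ is a unimodular triangle, that search finds nothing, and the oracle tests the three points

$$a+b-c,\qquad a+c-b,\qquad b+c-a.\tag{7}$$

A point that is found is added to $S$. If none is found, the algorithm stops.

For an integer $M\ge2$, let $N:=2M-1$ and consider

$$f=(\tfrac12,\tfrac12),\quad r^1=(N,1),\quad r^2=(-2N,1),\quad r^3=(0,-1),\quad \hat s=\frac{(1,1,4M)}{6N}.\tag{8}$$

The point to be separated has $\hat x=f+R\hat s=(\frac13,\frac16)$.

**Theorem 4.** *On instance (8), the algorithm solves exactly $M$ linear programs. Each has a unique optimum, which is positive, and the oracle never has a choice.*

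*Suppose instead that the oracle may return any nonempty set of integer points in the interior of $L_\alpha$ whose barycentric coordinates with respect to the triangle $T$ are all at least $-D$, where $D\ge1$. Then the algorithm still needs at least $(M-1)/D$ iterations.*

Geometrically, $L_\alpha$ is a long thin triangle whose upper edge crosses the line $x_2=1$ at a small angle. The point that settles the problem is $(M,1)$, but the test (7) only sees the next integer point along that line.

The three rays positively span $\mathbb R^2$, so there are no convexity constraints. The points $(1,0)$, $(0,0)$ and $(l,1)$ with $0\le l\le M$ give, respectively,

$$\alpha_1+(N+1)\alpha_3\ge2N,\tag{9}$$
$$\alpha_2+(2N+1)\alpha_3\ge4N,\tag{10}$$
$$(N+l-\tfrac12)\alpha_1+(M-l)\alpha_2\ge3N.\tag{11}$$

For $\alpha>0$, each of these points is interior to $L_\alpha$, on its boundary, or outside it, according as its constraint is violated, tight, or slack.

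**Lemma 7.** *Let $1\le k\le M$. Let $S$ consist of $(0,0)$, $(1,0)$, $(k,1)$ and any points $(l,1)$ with $0\le l<k$. Then the unique optimum is*
$$\alpha^k=\big((N+1)u-2,\ (2N+1)u-2,\ 2-u\big),\qquad u=\frac6{4M-k}.$$
*At $\alpha^k$, constraint (11) is slack for $l<k$, tight for $l=k$, and violated for $k<l\le M$.*

*Proof.* Substitution shows that (9) and (10) are tight at $\alpha^k$. The left-hand side of (11) equals

$$3N\Big(1+\frac{2(k-l)}{4M-k}\Big),$$

which gives the last assertion. Moreover,

$$\alpha^k_1>1,\qquad \alpha^k_2\ge4,\qquad 1\le\alpha^k_3<2.\tag{12}$$

Thus $\alpha^k$ is feasible. The normals of the three tight constraints are linearly independent, and

$$(4M-k)(1,1,4M)=(2M-2k+\tfrac32)(1,0,N+1)+3M(0,1,2N+1)+(N+k-\tfrac12,\,M-k,\,0).$$

All three multipliers are positive, so $\alpha^k$ is the unique optimum. □

*Proof of Theorem 4.* The initial set satisfies Lemma 7 with $k=1$. Whenever the lemma applies, $T=\{(0,0),(1,0),(k,1)\}$ is unimodular. The candidates (7) are

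$$(k+1,1),\qquad(k-1,1),\qquad(1-k,-1).$$

By (12), $L_{\alpha^k}$ lies in the strip $-\frac12\le x_2<\frac32$, which excludes the third candidate. Lemma 7 excludes the second. If $k<M$, the first candidate is interior, so it is added and the lemma applies with $k+1$. If $k=M$, then $\alpha^M_1=2$ and $L_{\alpha^M}\subseteq\{x_2\le1\}$, so the algorithm stops. The optimal value is then $(4+2/M)/6<1$, so the final inequality does cut off $(\hat x,\hat s)$.

For the second statement, let $k<M$. By (12), the point $(\frac12,0)$ is interior to $L_{\alpha^k}$, while $(0,0)$ and $(1,0)$ are on the boundary. Likewise $(k+1,1)$ is interior, while $(k,1)$ is on the boundary. By convexity, every interior integer point is of the form $(l,1)$ with $l>k$.

The barycentric coordinates of such a point are $(k-l,\,l-k,\,1)$, so the oracle can only return it if $l\le k+D$. Lemma 7 therefore keeps applying, with $k$ growing by at most $D$ per iteration, until a point with $l\ge M$ is added. The algorithm cannot stop before then. □

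The implementation in [10] adds the bounds $\alpha_j\ge|r^j|/K$, which restrict the cuts considered and cap the number of iterations at $O(K^2)$. By (12), these bounds are inactive in our example when $K\ge2M$. Hence $\lfloor K/2\rfloor$ iterations do occur for every $K\ge4$. For the value $K=500$ used there, this is $250$ iterations, against a reported average of $11.4$.

The slow behavior comes from the choice of the point. By Lemma 2, an invalid $\alpha$ is always violated at some point of $\mathcal X$. If the oracle returns only such points, Theorem 1 bounds row generation over $Q(S)$ by $O((n\log\Delta)^{m-1})$ iterations for every fixed $m$. For $m=2$, this also follows from the description in [10].

## 5 Conclusion

The passage from a quadratic to a linear number of integer hulls is the case $m=2$ of a general saving of one factor $n$. Once $\Delta$ exceeds a suitable power of $n$, no larger saving is possible with hulls of comparable description size. In particular, three rows already require a quadratic number of hulls. For $m\ge3$ and unrestricted data, the saving cannot be obtained by selecting among the cones $C_B$.

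We also showed that the two-row algorithm with its original oracle is not polynomial. Its exact worst case under the safeguard of radius $K$ remains open, between $\Omega(K)$ and $O(K^2)$.
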